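\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[theo]{Definition}
\newtheorem{ex}[theo]{Example}
\newtheorem{remark}[theo]{Remark}

\begin{document}

\title{Homogeneous word maps and the entropy vectors of finite $p$-groups of class less than $p$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite group with $n$ chosen subgroups determines an entropy vector. Paajanen deduced from the Lazard correspondence that every such vector arising from a $p$-group of class less than $p$ also arises from an Abelian group. We give a short, self-contained proof of this theorem that uses neither Lie rings nor the Hausdorff formula. Let $r$ be a primitive root modulo $p$. For a group of this kind, a counting argument shows that each word map agrees, modulo commutators, with exactly one word map that commutes with taking $r$th powers. The map obtained from $xy$ is the required addition, and all the axioms of an Abelian group follow from uniqueness.
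\end{abstract}

\section{Introduction}

The rates achievable in a communication network are constrained by the joint entropies of the messages that it carries. This leads to the question of which lists of joint entropies can occur, and which algebraic structures produce them.

Put $\cN=\{1,\dots,n\}$. The entropy vector of discrete random variables $X_1,\dots,X_n$ lists the numbers $H(X_i:i\in\cS)$ for the nonempty sets $\cS\subseteq\cN$. Given subgroups $G_1,\dots,G_n$ of a finite group $G$, we may choose $g\in G$ uniformly at random and take $X_i=gG_i$. The resulting vector is
\[
\mathfrak{g}=\bigl(\log|G:G_\cS|\bigr)_{\varnothing\neq\cS\subseteq\cN},
\qquad\text{where } G_\cS=\bigcap_{i\in\cS}G_i .
\]
By a theorem of Chan and Yeung \cite{CY}, a homogeneous linear inequality that holds for these vectors holds for all entropy vectors.

\begin{Def}
A vector is {\bf group characterizable} if it equals $\mathfrak{g}$ for some choice of $G,G_1,\dots,G_n$. It is {\bf Abelian group characterizable} if such a choice exists with $G$ Abelian.
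\end{Def}

The two notions differ. Any four subgroups of a finite Abelian group obey the Ingleton inequality
\begin{equation}\label{ingleton}
|G_1||G_2||G_{34}||G_{123}||G_{124}|\geq |G_{12}||G_{13}||G_{14}||G_{23}||G_{24}|,
\end{equation}
whereas Mao and Hassibi \cite{MH} found a violation in $S_5$, and Craven \cite{Craven} found violations in supersoluble groups. Thomas, Markin and Oggier \cite{TMO} studied which groups yield only Abelian group characterizable vectors. Paajanen \cite{Paajanen} proved that finite $p$-groups of class $c<p$ do so for every $n$. Our purpose is to give a simpler proof of her theorem.

The proof in \cite{Paajanen} takes the additive group of the Lie ring attached to $G$ by the Lazard correspondence \cite{Lazard}, so its difficulty lies in that correspondence. The standard construction \cite[Chapters 9 and 10]{KhBook} shows that the Hausdorff series is a Lie series, inverts it in terms of group commutators with rational exponents, controls the primes in the denominators, and transfers the resulting identities from torsion-free groups to finite ones. The consequence that is needed is that some group word defines an Abelian group law on $G$. This statement also appears in work of Groves \cite[Theorem 2]{Groves}, which we cite from the account in \cite{Kh79} without having seen its proof.

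We obtain the word without any of those four steps, by solving the equation
\[
s(a^r,b^r)=s(a,b)^r
\]
in a finite group of word maps. The only inputs are the existence of a primitive root $r$ modulo $p$, the two product rules for commutators, and the pigeonhole principle.

The strategy is borrowed from Lubin and Tate \cite[Lemma 1]{LT}. They characterize a formal group law by its linear term and by commutation with one given map, and they derive the group axioms from uniqueness. Closer to the present subject, Smoktunowicz \cite{Smok} passes from braces to pre-Lie algebras by using the fact that rescaling the variables acts on terms of different degrees by different factors. In class two our addition is that of Baer \cite{Baer}. We have not seen the argument below in the literature.

We prove the following statements.
\begin{enumerate}
\item For a finite $p$-group of class $c<p$, each word map is congruent modulo commutators to exactly one word map that commutes with $r$th powers. This follows from Proposition \ref{key}.
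\item Every entropy vector of such a group is Abelian group characterizable (Theorem \ref{main}). This is the main theorem of \cite{Paajanen}.
\item The same conclusion, and hence \eqref{ingleton}, holds for a finite nilpotent group whose Sylow $p$-subgroup has class less than $p$ for each prime $p$ (Corollary \ref{nilp}).
\end{enumerate}

\section{$p$-groups}

We first fix notation. Our commutator is $[a,b]=a^{-1}b^{-1}ab$, and $a^b=b^{-1}ab$. Expanding both sides verifies the product rules
\begin{equation}\label{rules}
[ab,d]=[a,d]^b\,[b,d],\qquad [a,bd]=[a,d]\,[a,b]^d .
\end{equation}

\begin{Def}
For a group $P$, set $\gamma_1(P)=P$ and $\gamma_{k+1}(P)=[\gamma_k(P),P]$. The {\bf class} of a nilpotent group $P$ is the least $c$ with $\gamma_{c+1}(P)=1$.
\end{Def}

It is immediate that each $\gamma_k(P)$ is mapped into itself by every endomorphism of $P$, and is central modulo $\gamma_{k+1}(P)$.

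Throughout this section $p$ is a prime and the positive integer $r$ is a primitive root modulo $p$. Since $r$ has multiplicative order $p-1$,
\begin{equation}\label{root}
p\nmid r^k-r\qquad\text{for } 2\leq k<p .
\end{equation}

\begin{Def}
Let $G$ be a finite group. The functions $G^m\to G$ form a group under pointwise multiplication. Let $W_m$ be the subgroup generated by the coordinate functions $x_1,\dots,x_m$. Its elements are the {\bf word maps} in $m$ variables. We call $w\in W_m$ {\bf homogeneous} if
\[
w(a_1^r,\dots,a_m^r)=w(a_1,\dots,a_m)^r\qquad\text{for all } a_1,\dots,a_m\in G .
\]
\end{Def}

The maps $1$, $x_i$ and $x_i^{-1}$ are homogeneous. The product $x_1x_2$ need not be. The following example, which is not used in the proofs, shows how a commutator can correct it.

\begin{ex}
Let $G$ be a finite $p$-group of class two with $p$ odd. Choose $t$ with $2t\equiv1\pmod{|G|}$, and put $s(a,b)=ab[b,a]^t$. Then
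\[
s(a,b)^r=a^rb^r[b,a]^{\binom r2+tr}=a^rb^r[b,a]^{tr^2}=s(a^r,b^r).
\]
Thus Baer's addition $ab[b,a]^{1/2}$ is homogeneous.
\end{ex}

The next proposition will show that such a correction exists, and is unique, whenever the class is less than $p$. The first half of its proof is a standard computation. The second half adapts the familiar proof that $w\mapsto w^{-1}\sigma(w)$ is bijective when $\sigma$ is a fixed-point-free automorphism of a finite group.

\begin{prop}\label{key}
Let $P$ be a finite $p$-group of class less than $p$, and let $\sigma$ be an endomorphism of $P$ that raises each member of some generating set to its $r$th power. Then every coset of $[P,P]$ contains exactly one element $w$ with $\sigma(w)=w^r$.
\end{prop}

\begin{proof}
Write $\gamma_k=\gamma_k(P)$. We show by induction on $k$ that
\begin{equation}\label{weight}
\sigma(u)\equiv u^{r^k}\pmod{\gamma_{k+1}}\qquad\text{for all } u\in\gamma_k .
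\end{equation}
Both sides define homomorphisms from $\gamma_k$ to the Abelian group $\gamma_k/\gamma_{k+1}$, so it suffices to compare them on generators. For $k=1$ this is the hypothesis. For $k\geq2$, take the generators $[v,y]$ with $v\in\gamma_{k-1}$ and $y\in P$. By \eqref{rules}, the central element $[v,y]\gamma_{k+1}$ of $P/\gamma_{k+1}$ is multiplicative in $v$ and in $y$. It therefore depends only on $v\gamma_k$ and $y\gamma_2$, and
\[
\sigma([v,y])=[\sigma(v),\sigma(y)]\equiv[v^{r^{k-1}},y^r]\equiv[v,y]^{r^k}\pmod{\gamma_{k+1}} .
\]
This proves \eqref{weight}.

Now put $\delta(w)=w^{-r}\sigma(w)$ for $w\in P$. The case $k=1$ of \eqref{weight} gives $\delta(w)\in\gamma_2$. Suppose that $1\neq u\in\gamma_2$. Since $\gamma_p=1$, we have $u\in\gamma_k\setminus\gamma_{k+1}$ for some $k$ with $2\leq k<p$. As $u$ is central modulo $\gamma_{k+1}$, we obtain from \eqref{weight} and \eqref{root}
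\[
\delta(wu)\equiv\delta(w)\,u^{r^k-r}\not\equiv\delta(w)\pmod{\gamma_{k+1}} .
\]
So $\delta$ maps each coset of $\gamma_2$ injectively into $\gamma_2$. The two sets have the same finite size, and hence $\delta$ takes the value $1$ exactly once on the coset.
\end{proof}

\begin{theo}[Main Theorem]\label{main}
Let $G$ be a finite $p$-group of class $c<p$. There is an Abelian group $A$, with the same underlying set as $G$, such that every subgroup of $G$ is a subgroup of $A$. Consequently, for any $n$ and any $G_1,\dots,G_n\leq G$, there are subgroups $A_1,\dots,A_n\leq A$ with
\[
\log|G:G_\cS|=\log|A:A_\cS|\qquad\text{for all } \varnothing\neq\cS\subseteq\cN .
\]
\end{theo}

\begin{proof}
The group $W_m$ is a subgroup of a finite direct power of $G$, so it is a finite $p$-group of class less than $p$. The substitution
\[
\sigma(w)(a_1,\dots,a_m)=w(a_1^r,\dots,a_m^r)
\]
respects pointwise products and sends $x_i$ to $x_i^r$, so it is an endomorphism of $W_m$. Proposition \ref{key} now says that
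\begin{equation}\label{unique}
\text{each coset of $[W_m,W_m]$ contains exactly one homogeneous map.}
\end{equation}

Let $s$ be the homogeneous map in $x_1x_2[W_2,W_2]$, and define
\[
a+b=s(a,b)\qquad (a,b\in G).
\]
Thus $a+b$ is $ab$ times a fixed product of commutators of words in $a$ and $b$. It follows that for $u,v\in W_3$ the pointwise sum $u+v$ lies in $uv[W_3,W_3]$. Moreover $a^r+b^r=(a+b)^r$, so $u+v$ is homogeneous whenever $u$ and $v$ are.

Write $x,y,z$ for the generators of $W_3$, and consider the equations
\[
(x+y)+z=x+(y+z),\quad x+y=y+x,\quad x+1=x,\quad x+x^{-1}=1 .
\]
In each of them the two sides are homogeneous and lie in the same coset of $[W_3,W_3]$, namely that of $xyz$, $xy$, $x$ and $1$ respectively. By \eqref{unique}, all four equations hold. They are equalities of functions on $G^3$, so $A=(G,+)$ is an Abelian group with the same identity and inverses as $G$.

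Since $a+b$ is a word in $a$ and $b$, every subgroup of $G$ is closed under $+$, and so is a subgroup of $A$. Take $A_i$ to be the set $G_i$. Then $A_\cS$ and $G_\cS$ are the same set, and their indices agree.
\end{proof}

\begin{remark}
The addition of the Lazard correspondence is given by a word congruent to $x_1x_2$ modulo commutators, and its $r$th multiples are the $r$th powers in $G$. It is therefore homogeneous, and \eqref{unique} identifies it with $s$. So our group $A$ is the one used in \cite{Paajanen}, and it does not depend on $r$.
\end{remark}

For completeness we derive the application to the Ingleton inequality, including the known argument for Abelian groups (compare \cite[Lemma 2.8]{Craven}).

\begin{cor}\label{ing}
Inequality \eqref{ingleton} holds for any four subgroups of a finite $p$-group of class $c<p$.
\end{cor}

\begin{proof}
By Theorem \ref{main} we may work in $A$. Put $U=A_{13}+A_{23}$ and $V=A_{14}+A_{24}$. Then $U+V\leq A_1+A_2$ and $U\cap V\leq A_{34}$, so
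\[
\frac{|A_{13}||A_{23}|}{|A_{123}|}\cdot\frac{|A_{14}||A_{24}|}{|A_{124}|}
=|U+V||U\cap V|\leq\frac{|A_1||A_2|}{|A_{12}|}\,|A_{34}| .\qedhere
\]
\end{proof}

\section{General nilpotent groups}

As in \cite{Paajanen}, the passage to nilpotent groups is made one prime at a time. We use the standard fact that the Sylow subgroups of a finite nilpotent group are normal and that the group is their direct product.

\begin{cor}\label{nilp}
Let $G$ be a finite nilpotent group whose Sylow $p$-subgroup has class less than $p$ for each prime $p$. Then every entropy vector arising from $G$ is Abelian group characterizable, and any four subgroups of $G$ satisfy \eqref{ingleton}.
\end{cor}

\begin{proof}
Let $G=P_1\times\dots\times P_k$ be the Sylow decomposition. Give each $P_j$ the addition of Theorem \ref{main}, and add in $G$ coordinatewise. The factors have coprime orders, so any $H\leq G$ is the product of the subgroups $H\cap P_j$. Hence $H$ is a subgroup of the Abelian group $(G,+)$. The two conclusions follow as in Theorem \ref{main} and Corollary \ref{ing}.
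\end{proof}

The hypothesis holds if the class of $G$ is less than every prime divisor of $|G|$. In particular it holds for groups of odd order and class two.

\section{Conclusion}

For a finite $p$-group of class less than $p$, the single statement \eqref{unique} supplies both an addition and the proof that it is an Abelian group law. The bound on the class enters only through \eqref{root}, and the argument stops at class $p$ because $p$ divides $r^p-r$. Some restriction is necessary: Khazaei \cite{Khazaei} constructs a $2$-group of class two with sixteen normal subgroups whose entropy vector is not Abelian group characterizable. Our method does not address whether all finite nilpotent groups satisfy the Ingleton inequality \cite[Question 5.2]{Craven}.

\begin{thebibliography}{99}

\bibitem{Baer} R. Baer, Groups with abelian central quotient group, \emph{Trans. Amer. Math. Soc.} 44 (1938), 357--386.

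\bibitem{CY} T. H. Chan and R. W. Yeung, On a relation between information inequalities and group theory, \emph{IEEE Trans. Inform. Theory} 48 (2002), 1992--1995.

\bibitem{Craven} D. A. Craven, The Ingleton inequality holds for metacyclic groups and fails for supersoluble groups, arXiv:2505.22565 (2025).

\bibitem{Groves} J. R. J. Groves, Regular $p$-groups and words giving rise to commutative group operations, \emph{Israel J. Math.} 24 (1976), 73--77.

\bibitem{Khazaei} S. Khazaei, Separating Abelian and homomorphic entropy cones, arXiv:2608.09543 (2026).

\bibitem{Kh79} E. I. Khukhro, Verbal commutativity and fixed points of automorphisms of finite $p$-groups (in Russian), \emph{Mat. Zametki} 25 (1979), no.~4.

\bibitem{KhBook} E. I. Khukhro, \emph{$p$-Automorphisms of Finite $p$-Groups}, London Math. Soc. Lecture Note Ser. 246, Cambridge University Press, 1998.

\bibitem{Lazard} M. Lazard, Sur les groupes nilpotents et les anneaux de Lie, \emph{Ann. Sci. \'Ecole Norm. Sup.} 71 (1954), 101--190.

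\bibitem{LT} J. Lubin and J. Tate, Formal complex multiplication in local fields, \emph{Ann. of Math.} 81 (1965), 380--387.

\bibitem{MH} W. Mao and B. Hassibi, Violating the Ingleton inequality with finite groups, arXiv:0910.1335 (2009).

\bibitem{Paajanen} P. Paajanen, Finite $p$-groups, entropy vectors and the Ingleton inequality for nilpotent groups, arXiv:1308.2069 (2013).

\bibitem{Smok} A. Smoktunowicz, A new formula for Lazard's correspondence for finite braces and pre-Lie algebras, arXiv:2011.07611 (2020).

\bibitem{TMO} E. K. Thomas, N. Markin and F. Oggier, On Abelian group representability of finite groups, arXiv:1212.1298 (2012).

\end{thebibliography}

\end{document}
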